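# Causal Inference When Subjects Load a Shared Resource Unequally: A Staircase of Minimax Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a single group shares a resource, Miles, Petersen and van der Laan showed that an estimator designed for i.i.d. data remains valid for the direct effect at the observed proportion exposed. Their model requires all exposed subjects to draw on the resource equally. We determine the cost of dropping this requirement. In our models, bounded outcomes depend on the average of unrecorded subject-level intensities, and the target is the direct effect at the realized average.

Consider a balanced Bernoulli trial with outcome second moments at most one. If the intensities are integers between $0$ and $n^\gamma$, the minimax mean squared error is asymptotic to $4E\max(\chi^2_d,1)/n$, where $d=\lfloor2\gamma\rfloor+1$. If they lie in $[0,1]$ and outcomes satisfy a Lipschitz condition with constant $n^\kappa$, the same holds with $d=\lfloor2\kappa\rfloor$. Both statements exclude the exponents at which $d$ jumps, and take the outcome bound to be at least $\max(1,\sqrt d)$. The cost of interference is thus a staircase, with risk ratios $1,\ 1.48,\ 2.21,\ 3.09,\ldots$

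We also find the exact worst-case asymptotic size of one-sided Wald tests based on asymptotically linear estimators. A nominal 2.5% test can have size 9.8% when $d=1$. Finally, we obtain the minimax rate for integer intensities of any magnitude. Root-$n$ estimation is possible exactly when their upper limit grows at most polynomially in $n$.

## 1. Introduction

When an exposure is a shared resource, each subject's outcome may depend on the exposures of all the others. Stratified interference (Hudgens and Halloran, 2008) reduces this dependence to the proportion exposed. Miles, Petersen and van der Laan (2017), henceforth MPV, applied this assumption to a single group. Under regularity conditions, they showed that the ordinary targeted maximum likelihood estimator (TMLE) and its Wald interval remain valid for effects that hold the observed proportion fixed. Notably, they need no model for how outcomes vary with that proportion.

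In their application to task shifting in Kenyan HIV clinics, MPV point out that the assumption is more credible when patients need the same intensity of care. They suggest that this may hold approximately. They also name as a limitation that one subject's covariates cannot affect another's outcome.

In this paper, we ask how far their conclusion extends when both restrictions are lifted. Each subject contributes an unrecorded *intensity*, which may depend on that subject's exposure and characteristics. Outcomes depend on the average intensity, which we call the *load*. Interference still passes through a single number, so one might expect little to change.

We find instead that this number can behave like $d$ separate linear statistics of the sample. The integer $d$ depends on how finely outcomes can resolve the load, and each factor of $\sqrt n$ in resolution adds one statistic. For bounded outcomes, and away from the exponents at which $d$ jumps, we compute the asymptotic minimax risk in a balanced trial under a second-moment normalization (Theorem 1). We also compute the worst-case size of one-sided Wald tests for asymptotically linear estimators (Theorem 3).

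Both quantities already exceed their i.i.d. values for intensities in $\{0,1\}$. Neither worsens as the number of intensity levels grows to $n^{1/2-\varepsilon}$. For integer intensities of any magnitude, we determine the minimax rate in a balanced trial (Theorem 2). That lower bound holds even when the exposed subjects' intensities are nearly equal.

Subsequent work has relaxed stratified interference in other ways. Sävje, Aronow and Hudgens (2021) allow interference of unknown form but limited extent. Li and Wager (2022) and Park and Wager (2026) prove central limit theorems on dense graphs, with outcomes having bounded derivatives in the fraction of exposed neighbors. Closest to our setting, Munro, Wager and Xu (2023) let heterogeneous demands act through a market price, assuming that mean outcomes have bounded derivatives. Their smoothness corresponds to our lowest step, although these papers target an effect averaged over assignments.

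Hays and Raghavan (2025) treat an observed shared state with Markov dynamics. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theory for network experiments. To our knowledge, none of this work gives sharp bounds for an unknown load to which outcomes may be increasingly sensitive. Such sensitivity is natural near capacity. In a many-server queue, a change of order $n^{-1/2}$ in utilization can change the probability of delay by a constant (Halfin and Whitt, 1981).

Our problem is also one of adaptive data analysis, since the load selects the response function after the sample is drawn. Description-length and mutual-information arguments (Dwork et al., 2015; Russo and Zou, 2020) give risk $O(\log n/n)$ for polynomially bounded intensities. We remove the logarithm and identify the constant.

Our lower bounds borrow two observations from that literature. The digits of one sample mean can encode many statistics (see Smith, 2017), and squared bias can grow linearly in the number of statistics seen (Wang, Lei and Fienberg, 2016). Our main technical contribution is the converse, that no choice of intensities does better than packing digits. A similar cost of $\sqrt n$ per dimension appears in inverse Littlewood–Offord theorems (Tao and Vu, 2010; Nguyen and Vu, 2011), which describe the arithmetic structure of the weights. We need to control conditional expectations given the sum, and do so by a direct entropy argument.

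## 2. Defining the Models & Target Parameter

### 2.1 The causal model

Let $Z_i=(W_i,A_i,U_i)$, $i=1,\ldots,n$, be i.i.d. with law $P$. Here $W_i$ is a covariate vector, and $A_i$ is a binary exposure with propensity score $g_0$. The disturbance $U_i$ is independent of $(W_i,A_i)$. For an unknown intensity function $c$, we posit

$$
S_m=\sum_{j=1}^m c(Z_j),\qquad L=S_n/n,\qquad Y_i=f_Y(W_i,A_i,L,U_i). \tag{1}
$$

We observe $(W_i,A_i,Y_i)$ for each subject. Throughout, $|f_Y|\le B$ for a fixed $B\ge1$, and $P$, $c$ and $f_Y$ may depend on $n$. We write $\epsilon_i=2A_i-1$.

Taking $c(Z_i)=A_i$ gives the model $\mathcal M_{si}$ of MPV. Taking $f_Y$ free of $L$ gives the no-interference model $\mathcal M_{iid}$.

### 2.2 Counterfactuals and the causal estimand

Define $Y_i^{a,\ell}=f_Y(W_i,a,\ell,U_i)$ and $\bar Q(w,a,\ell)=Ef_Y(w,a,\ell,U)$. Our target is the direct effect at the realized load,

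$$
\psi=\frac1n\sum_{i=1}^n\{\bar Q(W_i,1,L)-\bar Q(W_i,0,L)\}.
$$

Under $\mathcal M_{si}$, this is exactly the data-adaptive direct effect of MPV. It involves no extrapolation to an unobserved load.

### 2.3 Two relaxations of stratified interference

The *graded model* $\mathcal M_{gr}(M)$ requires $c\in\{0,1,\ldots,M\}$. Like $\mathcal M_{si}$, it leaves the dependence of outcomes on the load unrestricted.

The *continuous model* $\mathcal M_{ct}(\Lambda)$ allows any $c\in[0,1]$. It requires that, for each $a$ and each interval $J\subset[0,1]$,

$$
E\sup_{\ell,\ell'\in J}|Y^{a,\ell}-Y^{a,\ell'}|\le\Lambda|J|. \tag{2}
$$

We assume such suprema are measurable. Condition (2) holds for $\Lambda$-Lipschitz outcomes. It also holds for binary outcomes $1\{U\le\bar Q\}$ with $U$ uniform and $\bar Q$ $\Lambda$-Lipschitz.

We say that a sequence of models $\mathcal M_n$ has *order* $d$ in either of two cases:

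- **(G)** $\mathcal M_n=\mathcal M_{gr}(\lfloor n^\gamma\rfloor)$ and $d=\lfloor2\gamma\rfloor+1$.
- **(C)** $\mathcal M_n=\mathcal M_{ct}(n^\kappa)$ and $d=\lfloor2\kappa\rfloor$.

Here $\gamma,\kappa\ge0$ are fixed and do not belong to $\{1/2,1,3/2,\ldots\}$.

## 3. Minimax Risk

To separate interference from confounding, we first consider a balanced trial. For a model $\mathcal M$, let

$$
R_n(\mathcal M)=\inf_{\hat\psi}\ \sup\ E(\hat\psi-\psi)^2.
$$

The supremum is over members of $\mathcal M$ with $g_0\equiv1/2$ and $E(Y^{a,\ell})^2\le1$ for all $a,\ell$. With $\chi_0^2=0$, define

$$
\rho_d=E\max(\chi_d^2,1),\qquad \hat\psi_{ipw}=\frac2n\sum_{i=1}^n\epsilon_iY_i .
$$

**Theorem 1.** *Suppose $\mathcal M_n$ has order $d$ and $B^2\ge d$. Then*

$$
nR_n(\mathcal M_n)\longrightarrow4\rho_d,
$$

*and $\hat\psi_{ipw}$ attains this limit. For $\mathcal M_{si}$ and $\mathcal M_{iid}$, the limit is $4$. For the submodel of $\mathcal M_{gr}(1)$ in which unexposed subjects have intensity zero, the lower limit is at least $4(2+\rho_1)/3>4$.*

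The theorems are proved in Appendix C, using lemmas from Appendices A and B.

To see why the risk moves in steps, give each subject hidden traits $T_{i1},\ldots,T_{i,d+1}\in\{-1,1\}$. The chance imbalance in trait $j$ is $G_j=n^{-1/2}\sum_i\epsilon_iT_{ij}$, and it has about $\sqrt n$ likely values. Intensities written with $d$ digits, in a base slightly larger than $\sqrt n$, therefore produce a load that records $G_1,\ldots,G_d$.

When these imbalances are large, outcomes can align with them, giving a standardized squared error of $\chi_d^2$. When they are small, outcomes can follow the remaining trait, giving a mean squared error of one. The upper bound says that nothing worse can happen. For example, a load cannot raise the risk further by recording many imbalances imperfectly.

Our next result permits any number of intensity levels.

**Theorem 2.** *For an integer $M\ge1$, let*

$$
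\bar H=\log(nM+1),\qquad D=\min\left\{n,\ \frac{\bar H}{\log(e+n/\bar H)}\right\}.
$$

*There are constants $C$ and $n_0$, depending only on $B$, such that for all $n\ge n_0$ and all $M$,*

$$
C^{-1}D/n\le R_n\{\mathcal M_{gr}(M)\}\le CD/n .
$$

*The estimator $\hat\psi_{ipw}$ attains the upper bound. The lower bound holds even if every unexposed subject has intensity zero and every exposed subject has intensity in $[M-\sqrt M,M]$.*

Thus the minimax risk is $O(1/n)$ if and only if $\log M=O(\log n)$. It vanishes if and only if $\log M=o(n)$. Approximate equality of intensities does not by itself protect the analysis, because an unrestricted response can magnify small differences.

The lower bounds in both theorems persist when $L$ is recorded. They hold when there are no covariates. They also hold when $c$ is an unknown function of the recorded $(W,A)$ alone.

## 4. Estimation & Inference

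We now consider analyses that ignore interference, and we no longer assume a balanced trial. Write $P\phi=E\phi(Z)$. When $P\phi=0$, write $\mathbb G_m\phi=m^{-1/2}\sum_{i\le m}\phi(Z_i)$.

**Assumption 1.** *There are uniformly bounded functions $\phi_\ell$ with $P\phi_\ell=0$, and with $\sigma^2(\ell)=P\phi_\ell^2$ uniformly bounded away from zero, such that*

$$
\sqrt n(\hat\psi-\psi)=\mathbb G_n\phi_L+o_p(1),\qquad \hat\sigma\ge\sigma(L)-o_p(1).
$$

*In case (C), there is also a constant $C$ such that, for every interval $J$,*

$$
P\sup_{\ell,\ell'\in J}|\phi_\ell-\phi_{\ell'}|\le Cn^\kappa|J|. \tag{3}
$$

This is the usual influence-curve expansion, evaluated at the realized load. Provided $E\operatorname{Var}(Y^{A,\ell}\mid W,A)$ is uniformly bounded away from zero, Appendix C verifies it for two estimators with their usual variance estimates:

- the augmented inverse probability weighted (A-IPW) estimator, with known $g_0$ bounded away from zero and one, and any nonrandom, uniformly bounded working regression;
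- the TMLE with saturated nuisance models, when $W$ has a fixed finite range and the probabilities of the $(W,A)$ cells are bounded away from zero.

The second case includes observational studies. For $z>0$, define

$$
\alpha_d(z)=\tfrac12\Pr(\chi_d^2>z^2)+\tfrac12\Pr(\chi_{d+1}^2>z^2).
$$

**Theorem 3.** *Suppose $\mathcal M_n$ has order $d$, and fix $z>0$.*

*(i) Along any sequence in $\mathcal M_n$ for which Assumption 1 holds,*

$$
\limsup_n\Pr\{\sqrt n(\hat\psi-\psi)>z\hat\sigma\}\le\alpha_d(z).
$$

*The same bound holds for the lower tail.*

*(ii) There is a sequence of balanced trials in $\mathcal M_n$ along which the TMLE satisfies Assumption 1 and this probability tends to $\alpha_d(z)$. These trials have no covariates, and $Y_i^{1,\ell}=Y_i^{0,\ell}$ for all $i$ and $\ell$.*

Since $\alpha_0$ is the normal tail, ordinary Wald inference extends to all continuous models with $\kappa<1/2$. At higher orders, solving $\alpha_d(z)=0.025$ gives the smallest critical value that is valid for one-sided 97.5% limits under Assumption 1. Two such limits form an asymptotically valid 95% interval. Table 1 evaluates these formulas.

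**Table 1.** The first four steps.

| $d$ | Graded model | Continuous model | Risk ratio $\rho_d$ | Size of nominal 2.5% test | Critical value |
|---|---|---|---|---|---|
| 0 | none | $0\le\kappa<1/2$ | 1 | 0.025 | 1.96 |
| 1 | $0\le\gamma<1/2$ | $1/2<\kappa<1$ | 1.484 | 0.098 | 2.55 |
| 2 | $1/2<\gamma<1$ | $1<\kappa<3/2$ | 2.213 | 0.213 | 2.92 |
| 3 | $1<\gamma<3/2$ | $3/2<\kappa<2$ | 3.086 | 0.353 | 3.22 |

## 5. Discussion

The conclusion of MPV has two parts with different reach. Root-$n$ estimation in a trial survives any unknown additive load of polynomial resolution. The i.i.d. risk and normal critical values already fail when an unknown subset of subjects uses the resource. Without knowledge of the intensities, they are recovered by limiting the sensitivity of outcomes, and the threshold exponent is $1/2$.

These are worst-case results. For $d\ge2$, our least favorable responses oscillate rapidly in the load, and shape restrictions may reduce the risk. We have not determined the behavior at the jump exponents, or the shortest two-sided interval. We have also assumed i.i.d. sampling of subjects, and we leave the finite-population version open.

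## Appendix A. What a Sum Reveals About Its Summands

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information. Let $\mathcal B=\{\phi:P\phi=0,\ |\phi|\le1\}$. By Hoeffding's lemma, $\mathbb G_m\phi$ is sub-Gaussian with variance proxy one for $\phi\in\mathcal B$.

**Lemma 1.** *Let $c$ take finitely many integer values, and let $N\ge16$ and $0<\lambda\le1$. Let $\eta=\eta(S_N)\in\mathbb R^k$ have mean zero and identity covariance, and put $f(Z_1)=\sqrt N\,E(\eta\mid Z_1)$. If $P|t^\top f|\ge\lambda|t|$ for all $t\in\mathbb R^k$, then*

$$
H(S_N)\ge\frac k2\log N-C_k\log(e/\lambda)\log\log N,
$$

*where $C_k$ depends only on $k$.*

*Proof.* **Step 1: shorter sums nearly determine a linear statistic.** We use the variance-drop idea of Dembo, Kagan and Shepp (2001) and Madiman and Barron (2007). The linear term in the Hoeffding decomposition of $\eta$ is $N^{-1/2}\sum_if(Z_i)$, so $Pf=0$ and $Pff^\top\preceq I_k$. Let $w_r$ be the total squared norm of the terms of order $r$. Then $\sum_rw_r=k$.

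Put $F_m=\sum_{i\le m}f(Z_i)$ and $\hat F_m=\sqrt N\,E(\eta\mid Z_1,\ldots,Z_m)$. The latter is a function of $S_m$. By symmetry and orthogonality,

$$
E|F_m-\hat F_m|^2=N\sum_{r\ge2}w_r\binom mr\Big/\binom Nr\le km^2/N. \tag{4}
$$

**Step 2: that statistic is spread out.** For a unit vector $t$, let $X=t^\top\{f(Z_1)-f(Z_2)\}$. Then $E|X|\ge\lambda$ and $EX^2\le2$. Hence

$$
E|X|1\{|X|\le4/\lambda\}\ge\lambda/2,\qquad EX^21\{|X|\le4/\lambda\}\ge\lambda^2/4 .
$$

Since $1-\cos x\ge x^2/4$ for $|x|\le1$,

$$
|Pe^{irt^\top f}|^2=E\cos(rX)\le e^{-\lambda^2r^2/16}\qquad(0\le r\le\lambda/4).
$$

Let $m_*=\lceil32k\lambda^{-2}\log N\rceil$, and suppose $m_*\le m\le m'\le N$. Let $\Xi$ be an independent standard normal vector, and put $\tilde F=F_{m'}+\sqrt m\,\Xi$. Fourier inversion bounds the density of $\tilde F$ by

$$
\int e^{-m'\lambda^2|t|^2/32}dt+\int_{|t|>\lambda/4}e^{-m|t|^2/2}dt
\le C_k\{(\lambda^2m')^{-k/2}+e^{-m\lambda^2/64}\}.
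$$

The last exponential is at most $N^{-k/2}$. Therefore $h(\tilde F)\ge\frac k2\log(\lambda^2m')-C_k$. The Gaussian maximum-entropy bound also gives $h(F_m+\sqrt m\,\Xi)\le\frac k2\log(4\pi em)$.

**Step 3: an entropy increment.** Suppose further that $m'^2\le Nm$, and let $Z'=(Z_{m+1},\ldots,Z_{m'})$. By Step 2,

$$
I(\tilde F;Z')=h(\tilde F)-h(F_m+\sqrt m\,\Xi)\ge\frac k2\log\frac{m'}m-C_k\log\frac e\lambda .
$$

By (4) and the maximum-entropy bound,

$$
I(\tilde F;Z'\mid S_{m'})\le h(\tilde F-\hat F_{m'})-h(\sqrt m\,\Xi)\le\frac k2\log\Big(1+\frac{m'^2}{Nm}\Big)\le\frac k2\log2 .
$$

The chain rule gives $I(\tilde F;Z')\le I(S_{m'};Z')+I(\tilde F;Z'\mid S_{m'})$. Consequently,

$$
H(S_{m'})-H(S_m)=I(S_{m'};Z')\ge\frac k2\log\frac{m'}m-C_k\log\frac e\lambda . \tag{5}
$$

**Step 4: iteration.** We have $\log m_*\le C_k\log(e/\lambda)\log\log N$, so the lemma is trivial if $\lfloor N/4\rfloor\le m_*$. Otherwise set $m_1=\lfloor N/4\rfloor$ and $m_{j+1}=\max(m_*,\lceil m_j^2/N\rceil)$, stopping at $m_*$.

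Whenever $m_{j+1}>m_*$, we have $2m_{j+1}/N\le(2m_j/N)^2$. Since $2m_1/N\le1/2$, there are $O(\log\log N)$ steps. Sum (5) over consecutive pairs and use $H(S_N)\ge H(S_{m_1})$. $\square$

**Lemma 2.** *Let $c$ and $d$ be as in case (G) or (C). Let $\phi_\ell\in\mathcal B$, and assume (3) in case (C). Then*

$$
E(\mathbb G_n\phi_L)^2\le\rho_d\sup_\ell\sigma^2(\ell)+o(1),\qquad\text{where }\sigma^2(\ell)=P\phi_\ell^2 .
$$

*If $\sigma$ is uniformly bounded away from zero, then for every $z>0$,*

$$
\limsup_n\Pr\{\mathbb G_n\phi_L>z\sigma(L)\}\le\alpha_d(z).
$$

All objects may vary with $n$, so these bounds are uniform over the model.

*Proof.* For independent centered variables and $p\ge2$, Rosenthal's inequality holds in the form

$$
\Big\|\sum_j X_j\Big\|_p\le Cp\Big\{\Big(\sum_j EX_j^2\Big)^{1/2}+\Big(\sum_j E|X_j|^p\Big)^{1/p}\Big\}
$$

(Johnson, Schechtman and Zinn, 1985). Take $p=\log n$. Suppose $X_{j\ell}$ are centered and i.i.d. over $j\le K\le n$, and $\ell$ takes polynomially many values. Then

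$$
\Big\|\max_\ell\Big|K^{-1/2}\sum_jX_{j\ell}\Big|\Big\|_2\le Cp\max_\ell\big(\|X_{1\ell}\|_2+K^{-1/2}\|X_{1\ell}\|_p\big). \tag{6}
$$

We first treat integer $c$ with $0\le c\le n^{\kappa'-1/2}$, where $0<\kappa'<(d+1)/2$, and allow $L$ to be any function of $S_n$. This covers case (G).

**Step 1: a block sum reveals at most $d$ directions.** Let $K=\lfloor e^{\sqrt{\log n}}\rfloor$, $N=\lfloor n/K\rfloor$ and $\varepsilon_n=(\log n)^{-2}$. Adding an independent uniform variable to $S_N$ and applying the maximum-entropy bound gives

$$
H(S_N)\le\tfrac12\log\{2\pi e(\operatorname{Var}S_N+1/12)\}\le\kappa'\log n+O(1). \tag{7}
$$

Write $\Pi\phi=E(\mathbb G_N\phi\mid S_N)$. For as long as possible, choose $\phi^{(1)},\phi^{(2)},\ldots\in\mathcal B$ such that each $\Pi\phi^{(j)}$ is at $L^2$ distance more than $\varepsilon_n$ from the span of its predecessors. After $k$ choices, Gram–Schmidt gives

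$$
(\Pi\phi^{(1)},\ldots,\Pi\phi^{(k)})^\top=\Omega\eta,
$$

where $\eta=\eta(S_N)$ is centered with identity covariance. The triangular matrix $\Omega$ has diagonal entries above $\varepsilon_n$ and rows of norm at most one. Its least singular value is therefore at least $\varepsilon_n^kk^{-(k-1)/2}$.

With $f$ as in Lemma 1, we have $\Omega_{ij}=E(\eta_j\mathbb G_N\phi^{(i)})=P(\phi^{(i)}f_j)$. Hence

$$
P|t^\top f|\ge|\Omega t|_\infty\ge(\varepsilon_n/\sqrt k)^k|t| .
$$

If $k$ reached $d+1$, Lemma 1 would contradict (7) for large $n$. So the process stops with $k\le d$. Passing to subsequences, we may take $k$ constant.

**Step 2: decomposition over blocks.** Form $K$ blocks of $N$ subjects. Fewer than $K$ subjects remain, and they contribute at most $K/\sqrt n=o(1)$ to $\mathbb G_n\phi_L$. Let $\mathcal F$ be generated by the block sums of $c$ and the remaining observations. Then $L$ is $\mathcal F$-measurable.

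For fixed $\ell$, the copy of $\mathbb G_N\phi_\ell$ in block $j$ has an orthogonal decomposition

$$
\beta_\ell^\top\eta^{(j)}+e_{j\ell}+r_{j\ell}.
$$

Here $\eta^{(j)}$ is that block's copy of $\eta$. The term $e_{j\ell}$ is a centered function of the block sum with $\|e_{j\ell}\|_2\le\varepsilon_n$, and $E(r_{j\ell}\mid\mathcal F)=0$. In particular,

$$
|\beta_\ell|^2+Er_{j\ell}^2\le\sigma^2(\ell).
$$

By sub-Gaussianity and the bound on $\Omega^{-1}$, the $L^{3p}$ norms of $\eta^{(j)}$, $e_{j\ell}$ and $r_{j\ell}$ are at most a fixed power of $\log n$. Meanwhile, $K$ exceeds every such power.

Apply (6) to $e_{j\ell}$, and to the centered versions of $E(r_{j\ell}^2\mid\mathcal F)$ and $E(|r_{j\ell}|^3\mid\mathcal F)$. With $V=K^{-1/2}\sum_j\eta^{(j)}$ and $\Upsilon=K^{-1/2}\sum_jr_{jL}$, we obtain

$$
\mathbb G_n\phi_L=\beta_L^\top V+\Upsilon+o_{L^2}(1), \tag{8}
$$

$$
\tau^2:=E(\Upsilon^2\mid\mathcal F)\le\sigma^2(L)-|\beta_L|^2+o_{L^1}(1), \tag{9}
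$$

$$
K^{-3/2}\sum_jE(|r_{jL}|^3\mid\mathcal F)=o_{L^1}(1). \tag{10}
$$

In (8) we also used $KN/n\to1$. Lyapunov's theorem gives $V\Rightarrow N(0,I_k)$.

**Step 3: risk and tails.** By (9) and $|\beta_L|\le\sigma(L)$,

$$
E\{(\beta_L^\top V+\Upsilon)^2\mid\mathcal F\}\le\sigma^2(L)\max(|V|^2,1)+o_{L^1}(1).
$$

Moreover, $E\max(|V|^2,1)=k+E(1-|V|^2)_+\to\rho_k\le\rho_d$. This proves the risk bound.

Given $\mathcal F$, the $r_{jL}$ are independent and centered. Let $\xi$ be an independent standard normal variable. By (10) and Lindeberg's replacement argument, replacing $\Upsilon$ by $\tau\xi$ changes the expectation of a test function with bounded third derivative by $o(1)$. This remains true after any $\mathcal F$-measurable translation. By Cauchy–Schwarz and (9),

$$
\beta_L^\top V+\tau\xi\le\{\sigma(L)+o_p(1)\}(|V|^2+\xi_+^2)^{1/2}.
$$

Approximating the indicator of a half-line by smooth functions bounds the upper limit of the tail probability by

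$$
\Pr(\chi_k^2+\xi_+^2>z^2)=\alpha_k(z)\le\alpha_d(z).
$$

**Step 4: continuous intensities.** Choose $\kappa<\kappa'<(d+1)/2$. Put $M=n^{\kappa'-1/2}$, which may be less than one, and $\tilde c=\lfloor Mc\rfloor$. Let $\tilde L$ be the projection onto $[0,1]$ of

$$
(nM)^{-1}\sum_i\tilde c(Z_i)+P(c-\tilde c/M).
$$

Steps 1–3 apply to $\tilde L$. By Hoeffding's inequality, $|L-\tilde L|\le n^{-\kappa'}\log n$ outside an event of probability at most $2e^{-2\log^2n}$. That event is negligible because $|\mathbb G_n\phi_\ell|\le\sqrt n$. Also, (3) gives $\sigma^2(L)-\sigma^2(\tilde L)=o_p(1)$.

Partition $[0,1]$ into $\lceil n^{1+\kappa}\rceil$ equal intervals. Let $L^\circ$ be the left endpoint of the interval containing $L$. On each interval, the oscillation of $\phi_\ell$ is bounded by two and has mean $O(1/n)$. Applying (6) with $K=n$ to the centered oscillations gives $\mathbb G_n(\phi_L-\phi_{L^\circ})=o_{L^2}(1)$.

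The pair $(L^\circ,\tilde L)$ has polynomially many possible values. For those values $(\ell,\ell')$ within $2n^{-\kappa'}\log n+n^{-1-\kappa}$ of each other, (3) bounds $P(\phi_\ell-\phi_{\ell'})^2$ by a negative power of $n$. Another application of (6) gives $\mathbb G_n(\phi_{L^\circ}-\phi_{\tilde L})=o_{L^2}(1)$. $\square$

## Appendix B. A Family of Least Favorable Trials

A large error for one estimator does not imply a minimax bound, since another estimator might correct it. We prevent this by hiding the sign of the error.

Consider a balanced trial in which each subject has a type $T_i$, independent of exposure. There are finitely many *regular* types and one *free* type. All type probabilities are rational, and the free type has probability $\delta$. Fix the following:

- an intensity function $c(t,a)$;
- a set of $q\ge2$ vector-valued labels, $\mathcal L=-\mathcal L$;
- a label map $\zeta(t,\ell)\in\mathcal L$ for regular types;
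- vectors $v(\ell)$ with $|v(\ell)^\top\zeta|\le B_0$ for all $\zeta\in\mathcal L$.

The unknown parameters are a sign $s$ and two distributions $\theta_0,\theta_1$ on $\mathcal L$. At load $\ell$, a regular subject has label $s\zeta(T_i,\ell)$ under either exposure. A free subject with exposure $a$ draws a label from $\theta_a$. The outcome is the inner product of the label with $v(\ell)$.

We embed this family in (1) in two ways. In version (a), there are no covariates and $T_i$ is part of $U_i$. In version (b), $W_i$ is uniform on an arbitrarily large finite set, and $T_i$ is an unknown function of $W_i$ with the prescribed frequencies. The latter device follows Robins and Ritov (1997).

Let $m_a$ count the free subjects in arm $a$. Let $n_a(\zeta)$ count the regular subjects in arm $a$ with $\zeta(T_i,L)=\zeta$. Define

$$
\Gamma=\frac2{\sqrt n}\sum_{i\text{ regular}}\epsilon_i\,v(L)^\top\zeta(T_i,L),
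$$

$$
\Delta_a=\max_\zeta|n_a(\zeta)-n_a(-\zeta)|,\qquad \pi=q^2\sum_{a=0}^1\frac{\Delta_a}{m_a+1}.
$$

The law of $(\Gamma,\pi)$ does not depend on the unknown parameters.

**Lemma 3.** *In either version, and even if $L$ is recorded, every estimator satisfies*

$$
\sqrt n\,\sup\|\hat\psi-\psi\|_2\ge\big[E\{\Gamma^2(1-\pi)_+\}\big]^{1/2}-5B_0\sqrt\delta,
$$

*where the supremum is over the family.*

*Proof.* Give $s,\theta_0,\theta_1$ independent uniform priors. Reveal all realized labels, and also the table $\mathcal N$ of counts by type and exposure. This table determines $L$, $\Gamma$ and $\pi$.

Consider version (a), and condition on $s$, $\mathcal N$ and the exposure vector. In arm $a$, the free subjects' label counts $m_a(\zeta)$ are uniform over nonnegative integer vectors with sum $m_a$. The two arms are independent. The total label counts are $n_a(s\zeta)+m_a(\zeta)$. By exchangeability, all arrangements within an arm having given total counts are equally likely.

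Let $\mathcal E$ be the event that every total count is at least $\max\{n_a(\zeta),n_a(-\zeta)\}$. On $\mathcal E$, both signs give the data the same likelihood, so the posterior of $s$ is uniform.

Each value of $m_a(\zeta)$ has conditional probability at most $(q-1)/(m_a+q-1)\le q/(m_a+1)$. The event $\mathcal E$ occurs whenever all $m_a(\zeta)\ge\Delta_a$. A union bound gives $\Pr(\mathcal E^c\mid\mathcal N)\le\pi$. Thus every function $X$ of the revealed data satisfies

$$
E(X+s\Gamma)^2\ge E(\Gamma^21_{\mathcal E})\ge E\{\Gamma^2(1-\pi)_+\}. \tag{11}
$$

In version (b), also choose the type function uniformly among those with the prescribed frequencies. Given distinct covariate values, the types are exchangeable, so the same posterior calculation applies. The probability of a tie vanishes as the covariate set grows with $n$ fixed. Since $\Gamma$ is bounded, (11) holds up to an arbitrarily small error.

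Finally, let $\mu_a=\sum_\zeta\theta_a(\zeta)v(L)^\top\zeta$. Put $m^\circ=n\delta$ in version (a), and $m^\circ=m_0+m_1$ in version (b). Then $\psi=m^\circ(\mu_1-\mu_0)/n$, and

$$
\sqrt n(\hat\psi_{ipw}-\psi)-s\Gamma=\frac2{\sqrt n}\sum_{i\text{ free}}\epsilon_i(Y_i-\mu_{A_i})+\sum_a(2a-1)\mu_a\frac{2m_a-m^\circ}{\sqrt n}.
$$

The first term has $L^2$ norm at most $2B_0\sqrt\delta$, by conditional independence. The second has norm at most $2B_0\sqrt{2\delta}$. Apply (11) with $X=\sqrt n(\hat\psi-\hat\psi_{ipw})$ and use the triangle inequality. $\square$

## Appendix C. Proofs

### Proof of Theorem 1

**Upper bounds.** We have $\sqrt n(\hat\psi_{ipw}-\psi)=\mathbb G_n\phi_L$, where

$$
\phi_\ell=2\epsilon Y^{A,\ell}-E(2\epsilon Y^{A,\ell}\mid W). \tag{12}
$$

These functions satisfy $|\phi_\ell|\le4B$ and $P\phi_\ell^2\le4$. In case (C), they inherit (3) from (2). After rescaling, Lemma 2 gives the upper limit $4\rho_d$.

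For $\mathcal M_{si}$, use the difference in arm means, set to zero if an arm is empty. Given the exposure vector, $L$ is fixed and the $(W_i,U_i)$ are i.i.d. Except with exponentially small probability, both arm sizes are within $n^{2/3}$ of $n/2$. The error then has conditional mean zero. With $\ell=L$, its conditional variance multiplied by $n$ is

$$
2\operatorname{Var}Y^{1,\ell}+2\operatorname{Var}Y^{0,\ell}-\operatorname{Var}\{\bar Q(W,1,\ell)-\bar Q(W,0,\ell)\}+o(1)\le4+o(1).
$$

This also covers $\mathcal M_{iid}$.

**Lower bounds.** In Appendix B, take $\delta=1/\lceil n^{1/4}\rceil$. Let regular types be uniform on $\mathcal L=\{-1,1\}^{d+1}$, with $\zeta(t,\ell)=t$. Then $\Delta_a=O_p(\sqrt n)$ and $m_a/n^{3/4}\to1/2$ in probability, so $\pi=o_p(1)$. Furthermore,

$$
G=n^{-1/2}\sum_{i\text{ regular}}\epsilon_iT_i\Rightarrow\Xi=(\Xi',\Xi_{d+1})\sim N(0,I_{d+1}),\qquad \Gamma=2v(L)^\top G .
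$$

For $d=0$, take $v=1$. There is no interference, and Lemma 3 gives the lower limit $4$.

For $d\ge1$, let $b=\lceil\sqrt n\log n\rceil$. Give free subjects intensity zero, and give regular subjects intensity

$$
c(t,a)=\sum_{j=1}^db^{d-j}1\{(2a-1)t_j=1\}.
$$

Then $S_n=\sum_jb^{d-j}X_j$, where $X_j$ counts the regular subjects with $\epsilon_iT_{ij}=1$. Put $x_j=\{2X_j-n(1-\delta)\}/\sqrt n$, so that $x_j=G_j+o_p(1)$.

With probability tending to one, $(X_1,\ldots,X_d)$ lies in the box $|X_j-n(1-\delta)/2|\le b/8$. If two points of this box first differ in coordinate $j$, their totals differ by at least

$$
b^{d-j}-\frac b4\sum_{i>j}b^{d-i}\ge\frac12b^{d-j}.
$$

Thus $S_n$ determines $x$ on the box. Each coordinate of this decoding map is $2/\sqrt n$-Lipschitz. This is immediate when $j=d$. When $j<d$, the totals differ by at least $b/2$, whereas each coordinate of $x$ changes by at most $b/(2\sqrt n)$. Extend the map by linear interpolation, keeping it constant beyond the extreme totals, and regard it as a function $x(\ell)$ of the load.

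Fix $\varepsilon>0$. Let $\omega$ be zero on $[0,1]$, one on $[1+\varepsilon,\infty)$, and linear in between. Set

$$
u(x)=\big(\omega(|x|)\,x/|x|,\ 1-\omega(|x|)\big),\qquad v(\ell)=\frac{u\{x(\ell)\}}{\sqrt{1+\delta d}} .
$$

The function $u$ is Lipschitz, with $|u|\le1$ and $|u|_1\le\sqrt d$. Outcomes are therefore bounded by $B$. Their second moments are at most $(1-\delta+\delta d)/(1+\delta d)\le1$.

We next check membership in $\mathcal M_n$ for large $n$. In case (G), $c\le1$ when $d=1$, and $c\le2b^{d-1}\le n^\gamma$ when $d\ge2$. In case (C), divide $c$ by $2b^{d-1}$. Outcomes are then Lipschitz in the load with constant $O(\sqrt n\,b^{d-1})=o(n^\kappa)$.

Since $\Gamma\Rightarrow2u(\Xi')^\top\Xi$, Lemma 3 and Fatou's lemma give

$$
\liminf_n nR_n(\mathcal M_n)\ge4E\big[\omega(|\Xi'|)^2|\Xi'|^2+\{1-\omega(|\Xi'|)\}^2\big].
$$

The right side tends to $4\rho_d$ as $\varepsilon\downarrow0$.

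For the last claim, take $d=1$ and replace the regular intensities by $c(t,a)=a1\{t_1=1\}$. Let $x$ be $S_n$ standardized by its mean and standard deviation. In the joint normal limit, $x$ has squared correlation $(1/4)^2/(3/16)=1/3$ with $G_1$, and is independent of $G_2$. Take $v=(1,0)$ if $|x|>1$, and $v=(0,1)$ otherwise. Lemma 3 gives the lower limit

$$
4\{1+\tfrac13E(\chi_1^2-1)_+\}=4(2+\rho_1)/3.\qquad\square
$$

### Proof of Theorem 2

Since $\bar H\ge\log(n+1)$, the quantity $D$ is bounded below by a positive constant.

**Upper bound.** By (12), it suffices to show $E(\mathbb G_n\phi_L)^2\le CD$ for $\phi_\ell\in\mathcal B$. If $n/\bar H$ is below any fixed constant, this follows from $|\mathbb G_n\phi_L|\le\sqrt n$. We therefore assume $n/\bar H$ is large.

The numbers $I_m=I(Z_1;S_m)=H(S_m)-H(S_{m-1})$ are nonnegative, and $\sum_{m\le n}I_m\le\bar H$. Comparison with the harmonic series gives an integer $N$ such that

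$$
(n\bar H)^{1/2}\le N\le n^{3/4}\bar H^{1/4},\qquad NI_N\le CD .
$$

Form $K=\lfloor n/N\rfloor$ blocks of length $N$. Since $K\ge(n/\bar H)^{1/4}/2$, we have $\bar H/K\le CD$. Let $\mathcal F$ be generated by the block sums and the remaining observations. Let $G_{j\ell}$ be the copy of $\mathbb G_N\phi_\ell$ in block $j$. We bound three contributions.

*The remaining observations.* For each of the $e^{\bar H}$ possible loads, their contribution is sub-Gaussian with variance proxy at most $1/K$. Its maximum therefore has mean square at most $C\bar H/K\le CD$.

*The conditional variance.* Sub-Gaussianity gives $E\exp(G_{j\ell}^2/4)\le\sqrt2$. By Jensen's inequality and independence of the blocks,

$$
E\exp\Big\{\tfrac14\sum_jE(G_{j\ell}^2\mid\mathcal F)\Big\}\le2^{K/2}.
$$

Hence $E\max_\ell K^{-1}\sum_jE(G_{j\ell}^2\mid\mathcal F)\le C(1+\bar H/K)\le CD$. The blocks are conditionally independent, so this bounds the expected conditional variance of $K^{-1/2}\sum_jG_{jL}$.

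*The conditional mean.* Let $p_j$ be the density, relative to $P$, of one observation in block $j$ given that block's sum. These random densities are i.i.d., and satisfy

$$
Ep_j=1\quad P\text{-a.e.},\qquad EP(p_j\log p_j-p_j+1)=I_N .
$$

By exchangeability, $E(G_{j\ell}\mid\mathcal F)=\sqrt N\,P\{\phi_\ell(p_j-1)\}$. The conditional mean is therefore at most $\sqrt{N/K}\,P|\sum_j(p_j-1)|$ in absolute value.

Write $p_j-1=p_j'+p_j''$, where $p_j'=(p_j-1)1\{p_j\le2\}$. The function $x\log x-x+1$ is at least $(x-1)^2/4$ on $[0,2]$, and at least $(x-1)/4$ above $2$. Thus

$$
EP(p_j')^2\le4I_N,\qquad EPp_j''\le4I_N,\qquad 0\le Pp_j''\le1 .
$$

Since $Ep_j'=-Ep_j''$,

$$
P\Big|\sum_j(p_j-1)\Big|\le\Big[P\Big\{\sum_j(p_j'-Ep_j')\Big\}^2\Big]^{1/2}+\sum_j(Pp_j''+EPp_j'').
$$

By independence, the right side has mean square at most $C(KI_N+K^2I_N^2)$. The conditional mean thus has mean square at most

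$$
C(NI_N+nI_N^2)\le C(D+D^2/\bar H)\le CD .
$$

**Lower bound.** The no-interference construction in Theorem 1 is compatible with any intensities, and gives $nR_n\ge4-o(1)$. We may therefore assume that $D$ exceeds a large constant. In particular, $M>n$, and so $\log M\ge\bar H/2$.

Put $k=\lfloor\varepsilon D\rfloor\ge1$ for a small absolute constant $\varepsilon\le1/160$. We claim that

$$
8k\log(2en/k)\le8\varepsilon\{4+\log(1/\varepsilon)\}\bar H\le\log M. \tag{13}
$$

The left side increases with $k\le n$, so we may replace $k$ by $\varepsilon D$. If $D=n$, use $\bar H\ge n$. Otherwise let $y=\log(e+n/\bar H)\ge1$, and use $Dy=\bar H$ and $n/D\le e^{2y}$. This proves the first inequality. The second holds for small $\varepsilon$.

In Appendix B, take $k$ equally likely regular types and $\delta=39/40$. The vector of exposed counts over all $k+1$ types has at most $\binom{n+k+1}{k+1}\le(2en/k)^{2k}$ values.

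Choose a weight $w_t$ for each type, independently and uniformly from the integers in $[M-\sqrt M,M]$. Two distinct count vectors have the same weighted sum with probability at most $M^{-1/2}$. By (13) and a union bound, some choice separates all pairs. Fix that choice and set $c(t,a)=aw_t$. The load now determines every exposed count.

Let $X_j$ and $X_j'$ be the exposed and unexposed counts of regular type $j$, and put $p=1/(80k)$. Take $\mathcal L=\{-1,1\}$ and $v=1$. Let $\zeta(j,L)$ be the sign of $X_j-np$, with ties resolved as $1$. We have

$$
E(X_j-X_j'\mid X_j)=\frac{X_j-np}{1-p}.
$$

The variance $\nu=np(1-p)$ is at least $n/(160k)\ge1$. The fourth central moment of $X_j$ is at most $\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $E|X_j-np|\ge\sqrt\nu/2$, and hence $E\Gamma\ge\sqrt{k/160}$.

Each $\Delta_a$ is at most the number of regular subjects in arm $a$. Thus $\pi\le1/2$ except with exponentially small probability, uniformly in $k$. Since $|\Gamma|\le2\sqrt n$, Lemma 3 with $B_0=1$ gives

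$$
\sqrt{nR_n}\ge\sqrt{k/320}-5-o(1).
$$

This proves the bound when $D$ exceeds a sufficiently large constant. $\square$

### Verification of Assumption 1

For the A-IPW estimator with working regression $\tilde Q$, put

$$
\xi_\ell=\epsilon\{Y^{A,\ell}-\tilde Q(W,A)\}/g_0(A\mid W).
$$

The expansion is exact with $\phi_\ell=\xi_\ell-E(\xi_\ell\mid W)$. The variance estimate is $\hat\sigma^2=n^{-1}\sum_i\xi_L^2(Z_i)$. Lemma 2, applied to a multiple of $\xi_\ell^2-P\xi_\ell^2$, shows that $\hat\sigma^2$ is within $o_p(1)$ of $P\xi_\ell^2|_{\ell=L}\ge\sigma^2(L)$.

With saturated models, the TMLE is the covariate-standardized difference of cell means. Writing $\hat g$ for the empirical propensity score, its error is

$$
\sum_{w,a}\frac{2a-1}{\hat g(a\mid w)}\cdot\frac1n\sum_i1\{W_i=w,A_i=a\}\{Y_i-\bar Q(w,a,L)\}.
$$

Each inner average is $O_p(n^{-1/2})$ by Lemma 2, and $\hat g-g_0=o_p(1)$. The expansion follows with

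$$
\phi_\ell=\epsilon\{Y^{A,\ell}-\bar Q(W,A,\ell)\}/g_0(A\mid W).
$$

Applying Lemma 2 to the first two outcome moments in each cell gives $\hat\sigma^2=\sigma^2(L)+o_p(1)$.

For both estimators, $\sigma^2(\ell)\ge E\operatorname{Var}(Y^{A,\ell}\mid W,A)$. In case (C), all the functions used inherit (3) from (2) and boundedness. $\square$

### Proof of Theorem 3

Part (i) follows from Lemma 2, applied to multiples of $\pm\phi_\ell$, and the continuity of $\alpha_d$.

For part (ii), the case $d=0$ follows from the central limit theorem with outcomes uniform on $\{-1,1\}$. For $d\ge1$, use the types, intensities and decoder from the proof of Theorem 1, now with $\delta=0$ and $s=1$. Define the unit vector

$$
u_z(x)=\begin{cases}\big(x/z,\ \sqrt{1-|x|^2/z^2}\,\big),&|x|\le z,\\ (x/|x|,\ 0),&|x|>z.\end{cases}
$$

This is a multivariate form of the worst-case reweighting of Proschan and Hunsberger (1995). Up to a null set,

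$$
\{u_z(\Xi')^\top\Xi>z\}=\{|\Xi'|^2+(\Xi_{d+1})_+^2>z^2\},
$$

and this event has probability $\alpha_d(z)$.

The function $u_z$ is bounded and uniformly continuous. For $0<\varepsilon<1/2$, choose a Lipschitz function $u$ uniformly within $\varepsilon$ of it. Set

$$
Y_i^{a,\ell}=\frac{u\{x(\ell)\}^\top T_i}{2\sqrt{d+1}}\qquad(a=0,1).
$$

These outcomes are bounded by one, and have mean zero and variance bounded away from zero. As in Theorem 1, the trials belong to $\mathcal M_n$ for large $n$.

By the preceding verification, the TMLE satisfies Assumption 1 with constants independent of $\varepsilon$, and

$$
\sqrt n(\hat\psi-\psi)/\hat\sigma\Rightarrow u(\Xi')^\top\Xi/|u(\Xi')| .
$$

As $\varepsilon\downarrow0$, this limit converges almost surely to $u_z(\Xi')^\top\Xi$. The portmanteau theorem and a diagonal choice of $\varepsilon$ give a sequence whose tail probabilities have lower limit at least $\alpha_d(z)$. Part (i) supplies the matching upper limit. $\square$
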